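# Unanimous Synchronous Parallel: The Best Barrier Built from β Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Barrier control trades waiting time against the gap between the step counters of the workers. Probabilistic Synchronous Parallel (PSP), due to Wang, Catterall and Mortier, makes this trade without global state: a worker inspects $\beta$ random peers and waits if *any* of them is too far behind. We ask what the best use of $\beta$ samples is.

Consider a large system of identical workers with exponential step and retry times. Let $\delta$ be the fraction of time lost to waiting, and let $\Delta$ be the step difference between two workers. We prove that, as $\delta\to0$, the least value of $\mathbb E\Delta^2$ over all monotone stateless rules on $\beta$ samples is asymptotic to

$$\frac{\zeta_\beta}{2\delta^2},\qquad \zeta_\beta=\sum_{k\ge0}\frac1{(1+\beta k)^2}.$$

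The optimum is attained by waiting only if *all* sampled peers are too far behind. PSP has the constant $\pi^2/6$ for every $\beta$, so it is optimal for one sample and gains nothing from further ones. The best central controller has the constant $1$.

## 1 Introduction

Workers in an iterative computation drift apart unless the fast ones sometimes wait. Bulk Synchronous Parallel (BSP) [1] and Stale Synchronous Parallel (SSP) [2] decide who waits by consulting every worker. Wang, Catterall and Mortier [3] proposed consulting a random sample instead, and reported that a small sample gives most of the benefit.

Their rule applies the SSP test to the sample. Many other tests are possible: a worker could count the stragglers it sees, average their lags, or wait with a probability that grows with the lag. This raises a question that, to our knowledge, has not been asked: *at a given throughput, how closely can $\beta$ samples keep the workers together, and which rule does it?*

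We answer this question for large systems that spend little time waiting. Our contributions are the following.

- We show that every monotone sampled barrier has a well-defined steady state as the system grows (Theorem 1).
- We prove a sharp lower bound on the step gap of all such barriers. It holds for every continuous increasing cost of the gap at once (Theorem 2).
- We show that one rule, Unanimous Synchronous Parallel (USP), attains the bound. We also determine the limiting step distribution and the throughput of PSP (Theorem 3).
- We prove the corresponding bound for controllers with global knowledge (Theorem 4). The price of using only $\beta$ samples is therefore exactly the factor $\zeta_\beta$.

## 2 Background

Table 1 summarises the results.

| Method | A worker waits if | Limit of $2\delta^2\,\mathbb E\Delta^2$ |
|---|---|---|
| PSP, any $\beta$ | some sampled peer lags | $\pi^2/6\approx1.645$ |
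| USP, $\beta=2$ | both sampled peers lag | $\pi^2/8\approx1.234$ |
| USP, $\beta=4$ | all four lag | $\approx1.075$ |
| USP, $\beta=10$ | all ten lag | $\approx1.014$ |
| Best central controller | it is told to | $1$ |

*Table 1: Mean-square step gap at equal throughput.*

**Sampled barriers.** The analysis in [3] takes a lag distribution as given and modifies its tail under independence assumptions. Here the lag distribution is derived from the dynamics.

**Rank-based synchronisation.** The closest rigorous work concerns particles whose jump rate depends on their rank. Greenberg, Malyshev and Popov [4] and Greenberg, Shenker and Stolyar [5] introduced this model for parallel simulation. Stolyar [6, 7] proved that a travelling wave exists and, for suitable jump densities, that the stationary laws converge to it. In that model the speed is known in advance. Our rules depend on distances, so the speed is itself unknown.

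**Flocking.** Balázs, Rácz and Tóth [8] let the jump rate depend on the distance to the centre of mass; see also [9]. For exponential rate functions they found generalised Gumbel waves, which are mirror images of our limit laws. There the exponential rate is assumed, whereas here it emerges as the steepest response that sampling can produce. These works analyse a given interaction and do not optimise over a class of them.

**Techniques.** We use exponential potentials as in balanced allocations [10], and the sliding method [11] as applied to transition fronts in [12]. The extremal step in Theorem 2 follows the pattern of Gromov's proof of the Lévy–Gromov isoperimetric inequality. Theorem 4 adapts the principle from singular control that a reflecting boundary is optimal [13].

## 3 System Model

There are $P$ workers, and worker $i$ is at step $x_i\in\mathbb Z$. Each worker has an independent Poisson clock of rate one. When its clock rings, it draws a uniform ordered sample of $\beta$ workers, with or without replacement, and reads their steps. It then either advances by one step or waits.

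A worker that waits tries again at its next ring, with a fresh sample. Thus a retry takes as long, in distribution, as a step. The retry policy is left open in [3], and this choice is ours.

### 3.1 Problem Formulation

In the stationary regime, let $\delta_P$ be the fraction of rings that end in waiting, so that the throughput per worker is $1-\delta_P$. Let $\Delta_P=x_1-x_2$. We first let $P\to\infty$ and obtain limits $\delta$ and $\Delta$. We then seek the rule that makes $|\Delta|$ smallest for a given small $\delta$.

### 3.2 A Potential Solution

Waiting is best spent on the leaders, so the probability of waiting should rise steeply with a worker's position. The fraction of peers far behind a worker grows roughly like $e^{\lambda z}$ in its position $z$, where $\lambda\approx2\delta$.

The chance that *some* sampled peer is far behind is then proportional to $\beta e^{\lambda z}$, which is no steeper than with one sample. The chance that *all* are far behind is proportional to $e^{\beta\lambda z}$. We will show that nothing steeper is possible.

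## 4 Analysis of the Trade-off

### 4.1 Formal Definition of Barrier Control Methods

The *lag* of a peer $j$, seen from worker $i$, is $x_i-x_j$.

**Sampled barrier.** A $\beta$-sample barrier is a function $\psi:\mathbb Z^\beta\to[0,1]$ giving the probability of waiting in terms of the sampled lags. We require that $\psi$ is nondecreasing in each lag, vanishes when no lag is positive, and is not identically zero.

**Quorum barrier.** For integers $1\le m\le\beta$ and $s\ge0$, the worker waits if at least $m$ sampled lags exceed the staleness $s$. Threshold rules are mentioned informally in [3, §3.2].

**PSP.** This is the quorum barrier with $m=1$, as described in [3, §6.4].

**USP.** This is the quorum barrier with $m=\beta$.

### 4.2 General Proof Framework

Let $F=(F_k)$ be a distribution function on $\mathbb Z$, with masses $p_k=F_k-F_{k-1}$. Let $Y,Y',Y_1,\dots,Y_\beta$ be independent with law $F$, and put

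$$b_k(F)=\mathbb E\,\psi(k-Y_1,\dots,k-Y_\beta),\qquad \bar b=\mathbb E\,b_Y(F).$$

If $F$ is the empirical distribution of the steps, a worker at step $k$ waits with probability $b_k(F)+O(1/P)$. The mean-field equation is therefore

$$\dot F_k=-(1-b_k(F))\,p_k. \tag{1}$$

**Lemma 1.** For distribution functions $F$ and $G$:

(a) $b_k(F)$ is nondecreasing in $k$, $\;b_k(F)\le\beta F_{k-1}$, and $1-b_k(F)\ge p_k^\beta$.

(b) $b_k(F)-b_k(G)\le\beta\sup_j(F_j-G_j)^+$.

(c) If $F\le LG$ pointwise, with $L\ge1$, then $b_k(F)\le L^\beta b_k(G)$.

*Proof.* Part (a) holds because $\psi$ is monotone and waiting requires a positive lag. For (b) and (c), change the law of one sample at a time. As a function of that sample, $\psi$ is nonincreasing with values in $[0,1]$. It therefore has the form $a+\sum_ja_j\mathbf 1\{y\le j\}$, with $a,a_j\ge0$ and $\sum_j a_j\le1$. Its mean under $F$ is $a+\sum_ja_jF_j$, and both claims follow. ∎

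The limit laws belong to the log-gamma family. Let $X_m,X_m'$ be independent, with distribution function $G_m$ and density

$$g_m(y)=N_m^{-1}\exp\left(y-e^{my}/m\right),\qquad N_m=m^{1/m}\,\Gamma(1+1/m).$$

The variable $e^{mX_m}/m$ has the Gamma$(1/m)$ law. The series for the trigamma function gives

$$\operatorname{Var}X_m=m^{-2}\sum_{k\ge0}(k+1/m)^{-2}=\zeta_m.$$

Below, $c$ and $C$ denote positive constants whose values may change between occurrences.

### 4.3 Steady State under a Sampled Barrier

#### Theorem 1: The stationary wave

Let $\psi$ be a $\beta$-sample barrier. For all large $P$, the steps modulo a common shift have a unique stationary law. There are $\delta\in(0,1)$ and a $C^1$ distribution function $U$ on $\mathbb R$, with $U'>0$, such that

$$vU'(z)=(1-b(z))\,\bigl(U(z)-U(z-1)\bigr). \tag{2}$$

Here $v=1-\delta$ and $b(z)=b_0(U(z+\cdot))$.

Let $Z,Z'$ have law $U$ and let $\Theta$ be uniform on $[0,1]$, all independent. As $P\to\infty$, we have $\delta_P\to\delta$, and $\Delta_P$ converges in law and in all moments to

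$$\Delta=\lceil Z+\Theta\rceil-\lceil Z'+\Theta\rceil .$$

Moreover, $b$ is continuous and nondecreasing, and

$$b(z)(1-U(z))\le\delta\quad\text{for all }z. \tag{3}$$

#### Proof

We bound an exponential moment uniformly in $P$. We then show that every solution of (1) obeying such a bound at all times is the same travelling wave.

Constants in this proof may depend on $\psi$. Put $\eta=\sup\psi$, and fix $r\ge1$ with $\psi_r:=\psi(r,\dots,r)>0$. A dot denotes the derivative along (1).

**Workers cannot stay bunched.** The variable $Y$ is a minimum of $Y,Y_1,\dots,Y_\beta$ with probability at least $1/(\beta+1)$. Together with Jensen's inequality, this gives

$$\psi_r\,\mathbb P(Y-Y'\ge r)^\beta\le\bar b\le\eta\beta/(\beta+1). \tag{4}$$

Let $\phi(d)=\min(d^2,r^2)/2$ and $K=\mathbb E\phi(Y-Y')$. Then

$$\dot K=2\,\mathbb E\bigl[(1-b_Y)\bigl(\phi(Y-Y'+1)-\phi(Y-Y')\bigr)\bigr].$$

The first differences of $\phi$ are at most $r$ in absolute value. Its second difference is $1$ on $|d|<r$ and at least $-r$ elsewhere. By the symmetry of $Y-Y'$,

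$$|\dot K|\le2r,\qquad \dot K\ge1-(1+r)\,\mathbb P(|Y-Y'|\ge r)-2r\bar b.$$

By (4), there is $c_1\in(0,1)$ such that

$$\bar b<c_1\ \Longrightarrow\ \dot K\ge1/2. \tag{5}$$

**An exponential moment.** For $\alpha\in(0,1]$, put

$$V_\pm=\mathbb Ee^{\pm\alpha Y},\qquad V=V_+V_-,\qquad b^\pm=\mathbb E[b_Ye^{\pm\alpha Y}]/V_\pm .$$

Monotonicity gives $b^-\le\bar b\le b^+$, and

$$\dot V/V=(e^\alpha-1)(1-b^+)+(e^{-\alpha}-1)(1-b^-)\le-\alpha(b^+-b^-)+2\alpha^2 .$$

We claim that there are $M$ and $c_2\in(0,1)$, independent of $\alpha$, such that $\bar b\ge c_1$ and $V\ge M^2$ imply $b^+-b^-\ge c_2$. Put $\theta=c_1/(4\beta)$ and translate so that $F_{-1}<\theta\le F_0$. There are two cases.

- Suppose $V_-\ge M$. The law tilted by $e^{-\alpha Y}$ gives mass at most $1/M$ to the positive integers. Hence $b^-\le\beta\theta+1/M\le c_1/2$ for large $M$.
- Suppose $V_+\ge M$. Couple $Y$ with a variable $Y^+\ge Y$ whose law is tilted by $e^{\alpha Y}$, independently of the $Y_j$. Then $\mathbb P(Y^+<r)\le e^r/M$. The event that $Y\le Y_j\le0$ for all $j$ has probability at least $\theta^{\beta+1}/(\beta+1)$. On it a worker at $Y$ never waits, while a worker at $Y^+\ge r$ waits with probability at least $\psi_r$. Hence
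$$b^+-\bar b\ge\psi_r\bigl(\theta^{\beta+1}/(\beta+1)-e^r/M\bigr).$$

Taking $M$ large proves the claim.

Set $\varepsilon=c_2/(4r)$. By (5) and the claim, $b^+-b^-+\varepsilon\dot K\ge\varepsilon/2$ whenever $V\ge M^2$. Fix $\alpha=\varepsilon/8$. The functional $\Phi=Ve^{-\alpha\varepsilon K}$ is comparable to $V$ and satisfies

$$\dot\Phi\le C-c\,\Phi. \tag{6}$$

In the finite system, one jump changes $K$ by $O(1/P)$. The absolute changes in $V$, summed over the $P$ possible jumps, are $O(V)$. The generator applied to $\Phi$ therefore equals $\dot\Phi+O(\Phi/P)$, and also obeys (6) for large $P$.

Sublevel sets of $\Phi$ are finite modulo shifts. The state with all steps equal can be reached from every state, because a slowest worker never waits. Foster's criterion now gives a unique stationary law, with $\mathbb EV\le C$ uniformly in large $P$.

**Fronts.** Call a solution of (1) a *front* if it is defined for all $t\in\mathbb R$ and $\sup_tV(F(t))<\infty$. Define its centre by $\xi(t)=\mathbb EY-\varepsilon'K$. For small enough $\varepsilon',\gamma>0$, statements (4) and (5) and the bound on $V$ give

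$$1-\eta+2\gamma\le\dot\xi\le1-2\gamma,\qquad p_k(t)\le Ce^{-\alpha|k-\xi(t)|}. \tag{7}$$

If $k_n-\xi(t_n)$ is bounded, the translates $F_{k+k_n}(t+t_n)$ have a subsequence converging to a front. This follows from the Arzelà–Ascoli theorem, (7) and Lemma 1(b).

All masses of a front are positive. Indeed, $\dot p_k\ge p_{k-1}^{\beta+1}-p_k$. So $p_k(t_0)=0$ would force $p_j(t)=0$ for all $j\le k$ and $t\le t_0$. This is impossible, since $\xi(t)\to-\infty$ as $t\to-\infty$. By the compactness just noted, $p_k(t)$ is bounded away from zero on each strip $|k-\xi(t)|\le R$.

**Lemma 2.** Let $F$ and $\tilde G$ be fronts, let $0<a\le1$, and put $G(t)=\tilde G(at)$. Suppose the means of $F(t)$ and $G(t)$ differ by a bounded amount. Then there is $\tau$ such that $F(\cdot+\tau)\le G$, and $G-F(\cdot+\tau)$ has infimum zero on some strip around the centre $\xi$ of $F$.

*Proof.* Write $D=F(\cdot+\tau)-G$. Comparing means gives $\tau_0>0$ such that $D\le0$ fails for $\tau\le-\tau_0$. For $\tau\ge-\tau_0$, define the *core* by

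$$\xi(t)-R\le k\le\xi(t+\tau)+R.$$

We first show that, for a large $R$ independent of $\tau$, the inequality $D\le0$ on the core implies $D\le0$ everywhere.

Suppose instead that $S=\sup D>0$, and write $b=b_k(F(t+\tau))$. Since $\dot G_k\ge-(1-b_k(G))(G_k-G_{k-1})$, Lemma 1(b) gives

$$\mathcal LD:=\dot D_k+(1-b)(D_k-D_{k-1})\le\beta S\,(G_k-G_{k-1})\le CSe^{-\alpha|k-\xi(t)|}.$$

For large $R$, we have $b\le\gamma$ to the left of the core and $b\ge\eta-\gamma$ to its right. Put $\kappa=\min(\alpha,\gamma/2)$. On the left and right respectively, use

$$w=\tfrac S2e^{\kappa(k-\xi(t)+R)},\qquad w=\tfrac S2e^{-\kappa(k-\xi(t+\tau)-R)}.$$

By (7), $\mathcal Lw\ge\kappa\gamma w/2$ on the corresponding side. There we also have $\mathcal LD\le Ce^{-\alpha(R-\tau_0)}w$. Hence $\mathcal L(D-w)\le-\kappa\gamma w/4$ for large $R$.

Suppose $D-w$ is positive somewhere on one side. Maximise $D-w-\nu\sqrt{1+t^2}$ over the closure of that side, for small $\nu>0$. Since $D\le0$ on the core and $D\to0$ uniformly far from it, the maximum lies outside the core, at a distance bounded independently of $\nu$. At that point $\mathcal L(D-w)\ge-\nu$, which is a contradiction for small $\nu$. Thus $D\le S/2$ everywhere, contradicting the definition of $S$.

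Next, choose $\rho>0$ such that $G_k(t)\ge\rho$ for $k\ge\xi(t)-R$, and $F_k(t)\le1-\rho$ for $k\le\xi(t)+R$. For large $\tau$, every $(k,t)$ satisfies $F_k(t+\tau)\le\rho$ or $G_k(t)\ge1-\rho$. Then $D\le0$ on the core, and so everywhere.

Take the least $\tau$ for which $D\le0$. Suppose $D$ were bounded away from zero on $|k-\xi(t)|\le R+|\tau|+1$. Since $|\dot F_k|\le1$, a slightly smaller $\tau$ would still give $D\le0$ on its core, and hence everywhere. This contradicts minimality. ∎

**Every front is the same wave.** We use one further observation. Suppose $H'\le H$ are fronts that agree at $(k_0,t_0)$. By Lemma 1(b), $D=H-H'$ satisfies

$$\dot D_k\ge-(1-b_k(H))(D_k-D_{k-1}),$$

and $1-b_k(H)>0$. It follows that

$$H_k(t)=H'_k(t)\quad\text{for all }k\le k_0,\ t\le t_0. \tag{8}$$

First let $U_1(k-v_1t)$ and $U_2(k-v_2t)$ be fronts, with $v_1\le v_2$. Each profile solves (2) with its own speed. By Lemma 2 with $a=v_1/v_2$, we can translate so that $U_1\le U_2$, with equality at some $z$. At that point $U_1'=U_2'>0$, while (2) and Lemma 1(b) give $v_1U_1'(z)\ge v_2U_2'(z)$. Hence $v_1=v_2$, and then (8) gives $U_1=U_2$. So there is at most one wave, up to translation.

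Now let $F$ be any front, and let $\sigma=\pm1$. Lemma 2 gives $\tau_\sigma$ with

$$F_{k+\sigma}(t+\tau_\sigma)\le F_k(t). \tag{9}$$

Translating along a minimising sequence produces a front for which (9) holds, with equality at $(0,0)$. By (8), equality holds for all $k\le0$ and $t\le0$. Translating again, along its centre as $t\to-\infty$, produces a front with equality everywhere. Such a front is a wave of speed $\sigma/\tau_\sigma$.

Uniqueness of the speed $v$ gives $\tau_1=-\tau_{-1}=1/v$. The two inequalities (9) then say that $F_{k+1}(t+1/v)=F_k(t)$. Thus $F$ itself is a translate of the wave $U(k-vt)$. By (7), $0<v<1$.

**Passing to the limit.** Run the stationary finite system for $t\in\mathbb R$, shifted by an integer so that its mean at time zero lies in $[0,1)$. On a bounded time interval, its empirical distribution satisfies (1) up to a drift error $O(1/P)$ and martingales whose variances sum over $k$ to $O(1/P)$.

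Together with $\mathbb EV\le C$, this gives tightness. Every limit solves (1) and satisfies $\mathbb EV(F(t))\le C$ for all $t$. By Fatou's lemma, $\liminf_nV(F(-n))<\infty$ almost surely. Inequality (6) then shows that the limit is a front, and hence a translate of the wave.

By stationarity we may average over $t\in[0,1/v]$, which makes the phase of the wave uniform modulo one. Exchangeability now gives the limit law of $\Delta_P$, and $\mathbb EV\le C$ gives convergence of its moments. The mean moves at speed $1-\bar b$ and advances by one in time $1/v$, so $\delta_P\to1-v$.

Lemma 1(b) shows that $b$ is continuous and nondecreasing. Finally, $\delta=\mathbb E\,b(\lceil Z+\Theta\rceil-\Theta)\ge\mathbb E\,b(Z)$, which implies (3). ∎

### 4.4 The Limit of What Sampling Can Achieve

#### Theorem 2: Lower bound for all sampled barriers

Fix $\beta$, and take any sequence of $\beta$-sample barriers with $\delta\to0$. For every continuous nondecreasing $f:[0,\infty)\to[0,\infty)$,

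$$\liminf\ \mathbb Ef(2\delta|\Delta|)\ \ge\ \mathbb Ef(|X_\beta-X_\beta'|).$$

In particular, $\liminf 2\delta^2\,\mathbb E\Delta^2\ge\zeta_\beta$.

#### Proof

We bound the steepness of $b$, pass to a scaling limit, and compare that limit with $g_\beta$.

Let $A(x)=(1-e^{-x})/x$, a decreasing function, and define $\lambda>0$ by $A(\lambda)=v$. Then $\lambda\ge2\delta$ and $\lambda=2\delta+O(\delta^2)$.

**Lemma 3.** For every $\beta$-sample barrier, $U'/U\le\lambda$, and

$$b(z+h)\le e^{\beta\lambda h}\,b(z)\qquad(h\ge0).$$

*Proof.* By (2), $\Lambda=\sup U'/U$ lies in $(0,1/v]$. Since $U(z-1)\ge e^{-\Lambda}U(z)$, equation (2) gives $v\Lambda\le1-e^{-\Lambda}$. Hence $\Lambda\le\lambda$. It follows that $U(\cdot+h)\le e^{\lambda h}U$, and Lemma 1(c) applies. ∎

**Lemma 4.** For each barrier in the sequence, choose $z_0$ with $b(z_0)=O(\delta)$, and put

$$H_\delta(y)=U(z_0+y/\lambda),\qquad B_\delta(y)=b(z_0+y/\lambda)/\delta .$$

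Every subsequence has a further subsequence along which these functions converge locally uniformly, to $H$ and $B$ say. The function $e^{-\beta y}B(y)$ is nonincreasing, and

$$H'(y)=H'(0)\exp\Bigl(y-\int_0^yB\Bigr). \tag{10}$$

*Proof.* By Lemma 3 and the monotonicity of $b$, both families are locally bounded and locally Lipschitz, uniformly along the sequence. This gives the limits, and Lemma 3 gives the stated property of $B$.

Put $d_\delta(y)=(H_\delta(y)-H_\delta(y-\lambda))/\lambda$. Equation (2) becomes

$$(H_\delta'-d_\delta)/\delta=H_\delta'-B_\delta d_\delta .$$

Integrate against a smooth compactly supported function $\varphi$. The left side equals $\frac\lambda{2\delta}\int H_\delta\varphi''+O(\lambda^2/\delta)$, which tends to $\int H\varphi''$. Both $H_\delta'$ and $d_\delta$ are bounded and converge weakly to $H'$. Thus $H''=(1-B)H'$ in the sense of distributions, which is (10). ∎

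**Comparing with the log-gamma law.** Let $I=g_\beta\circ G_\beta^{-1}$. This function vanishes at $0$ and $1$. It is concave, because $I'(G_\beta(y))=1-e^{\beta y}$. We claim that

$$H'\le I(H). \tag{11}$$

Fix $y_0$ with $H'(y_0)>0$. Then $B(y_0)>0$, since otherwise $B$ vanishes on $[y_0,\infty)$ and (10) makes $H$ unbounded. Define $y_1$ by $e^{\beta y_1}=B(y_0)$.

We have $B(y_0+h)\le e^{\beta(y_1+h)}$ for $h\ge0$, and the reverse inequality for $h\le0$. For either sign of $h$, (10) therefore gives

$$\frac{H'(y_0+h)}{H'(y_0)}\ge\frac{g_\beta(y_1+h)}{g_\beta(y_1)}.$$

Integrate separately over $h<0$ and $h>0$. With $u=H(y_0)$ and $u_1=G_\beta(y_1)$, and using only $0\le H\le1$, we obtain

$$H'(y_0)\le I(u_1)\min\Bigl(\frac u{u_1},\frac{1-u}{1-u_1}\Bigr)\le I(u).$$

The last step is concavity. This proves (11).

**From densities to gaps.** Fix $0<u<u'<1$ and take $z_0=U^{-1}(u)$. By (3), $b(z_0)\le\delta/(1-u)$, so Lemma 4 applies. By (11), every limit satisfies $H(y)\le G_\beta(G_\beta^{-1}(u)+y)$ for $y\ge0$. Consequently

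$$\liminf\ \lambda\bigl(U^{-1}(u')-U^{-1}(u)\bigr)\ge G_\beta^{-1}(u')-G_\beta^{-1}(u).$$

Realise $Z$ and $Z'$ by applying $U^{-1}$ to the same two independent uniform variables throughout the sequence. We have $|\Delta-(Z-Z')|<1$ and $\lambda\sim2\delta$. Fatou's lemma completes the proof. ∎

### 4.5 Steady State under PSP and USP

#### Theorem 3: Quorum barriers

Fix $1\le m\le\beta$ and let $s\to\infty$. For the quorum barrier, $2\delta\Delta$ converges to $X_m-X_m'$ in law and in all moments. In particular, $2\delta^2\,\mathbb E\Delta^2\to\zeta_m$. Moreover,

$$2ms\,\delta=W\!\left(\frac{2s\binom\beta m}{\Gamma(1+1/m)^m}\right)+o(1), \tag{12}$$

where $W$ is the Lambert function, defined by $W(x)e^{W(x)}=x$.

#### Proof

We show that the rescaled waiting probability tends to $e^{my}$. This needs two tail estimates.

**Lemma 5.** For every sampled barrier:

(a) $A(U'(z)/U(z))\le v+b(z)$. In particular, if $\lambda\le1$, then $U'(z)/U(z)\ge\lambda-4b(z)$.

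(b) If $b(z_1)\ge2\delta$, then $1-U(z)\le e^{-\delta(z-z_1)}$ for all $z$.

*Proof.* (a) Fix $z_1$ and any $\mu>0$ with $A(\mu)>v+b(z_1)$. Put $w(z)=U(z_1)e^{\mu(z-z_1)}$. At a positive maximum of $U-w$ on $(-\infty,z_1]$, we would have

$$U'(z)=\mu w(z),\qquad U(z)-U(z-1)\ge\mu A(\mu)w(z).$$

Then (2) would give $v\ge(1-b(z_1))A(\mu)>v$. Hence $U\le w$ on this half-line, and so $U'(z_1)/U(z_1)\ge\mu$. This proves the first statement. The second follows from Lemma 3 and the bound $A'\le-1/4$ on $(0,1]$.

(b) Put $w(z)=e^{-\delta(z-z_1)}$. A positive maximum of $1-U-w$ must occur at some $z>z_1$. There $U'=\delta w$ and $U(z)-U(z-1)\le(e^\delta-1)w$. Then (2) gives $1-\delta\le(1-2\delta)(1+\delta)$, which is false. ∎

Put $n=s+1$. For the quorum barrier,

$$b(z)=\pi(U(z-n)),\qquad \pi(u)=\mathbb P(\mathrm{Bin}(\beta,u)\ge m).$$

We have $u^m\le\pi(u)\le\binom\beta mu^m$ and $\pi(u)\le\beta u$. Also $\pi(u)\sim\binom\beta mu^m$ as $u\to0$.

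**The waiting fraction vanishes.** Suppose $\delta\ge\delta_0>0$ along a subsequence. Choose $z$ with $\beta U(z)=\delta_0/2$. On $[z,z+n]$ we have $b\le\delta_0/2$, so Lemma 5(a) gives $U'/U\ge c$ there. Then $1\ge U(z)e^{cn}$, which fails for large $n$. Hence $\delta\to0$.

At the median $z$ of $U$, inequality (3) gives $U(z-n)^m\le2\delta$. Lemma 3 gives $U(z-n)\ge e^{-\lambda n}/2$. Therefore

$$e^{-m\lambda n}\le C\delta. \tag{13}$$

**The rule sees only the exponential tail.** Choose $z_*$ with $b(z_*)=\delta/4$. By Lemma 5(a), $U'/U\ge\lambda/2$ on $(-\infty,z_*]$. Using (13),

$$U(z_*)^m\ge e^{m\lambda n/2}\,U(z_*-n)^m\ge c\,\delta^{1/2}.$$

Let $z$ be any point with $b(z)=O(\delta)$. Then $U(z-n)^m=O(\delta)$, so $z-n\le z_*$ for large $s$. It follows that

$$b(z-h)\le\tbinom\beta m e^{-m\lambda h/2}\,b(z)\qquad(h\ge0). \tag{14}$$

Taking $h=n$ and using (13) gives $b(z-n)=O(\delta^{3/2})$. By Lemmas 3 and 5(a), $U'/U=\lambda(1-o(1))$ uniformly on $(-\infty,z-n]$.

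**The limit law.** Choose $z_0$ with $b(z_0)=\delta$. By Lemma 3, the preceding paragraph applies to $z=z_0+y/\lambda$ for bounded $y$. Hence

$$B_\delta(y)=\frac{\pi(U(z_0+y/\lambda-n))}{\pi(U(z_0-n))}\longrightarrow e^{my}.$$

In particular, the points where $b=\delta/4$ and $b=2\delta$ lie within $O(1/\lambda)$ of $z_0$. Lemma 5 then shows that $\lambda(Z-z_0)$ has uniformly exponential tails on both sides.

Every limit $H$ in Lemma 4 is therefore a proper distribution function, and by (10) it equals $G_m$. Thus $\lambda(Z-z_0)\to X_m$ in law and in all moments. The claim about $\Delta$ follows.

**The throughput.** Fix $y<0$ and put $z=z_0+y/\lambda$. Lemmas 3 and 5(a), together with (14), give

$$0\le\lambda n-\log\frac{U(z)}{U(z-n)}\le4\int_{-\infty}^zb\le Ce^{my}+o(1),$$

where $C$ does not depend on $y$. We also have $U(z)\to G_m(y)$ and $\binom\beta mU(z-n)^m\sim\delta e^{my}$.

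Let $s\to\infty$ and then $y\to-\infty$. Since $e^{-y}G_m(y)\to1/N_m$, we obtain

$$m\lambda n+\log\delta\longrightarrow\log\Bigl(\tbinom\beta m\big/N_m^m\Bigr).$$

In particular $\lambda n=O(\log(1/\delta))$, so $\lambda n=2\delta s+o(1)$. With $x=2ms\delta$, this reads

$$x+\log x=\log\frac{2s\binom\beta m}{\Gamma(1+1/m)^m}+o(1).$$

The left side has derivative at least one in $x$, so (12) follows. ∎

### 4.6 The Trade-off under Central Control

A *central controller* decides at each ring whether the worker advances. It may use the time, the whole past of the system and independent randomness. SSP is one example. All workers start at step zero.

#### Theorem 4: Lower bound with global knowledge

Suppose a central controller has long-run expected waiting fraction at most $\delta$. Put

$$\Sigma^2=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\Bigl[P^{-2}\sum_{i,j}(x_i-x_j)^2\Bigr]dt .$$

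Then $2\delta^2\Sigma^2\ge1-o(1)$, uniformly over controllers, as $P\to\infty$ and then $\delta\to0$. The constant $1$ is best possible.

#### Proof

We show that every worker must be correlated with an auxiliary worker held below a moving ceiling.

**The auxiliary process.** Let $v=1-\delta$ and $A(\lambda)=v$. Let $Q_i$ increase at speed $v$, and replace it by $Q_i^*=(Q_i-1)^+$ at every ring of clock $i$. The exponential law of rate $\lambda$ is stationary, because $v\lambda=1-e^{-\lambda}$ balances the crossings of each level. Start the $Q_i$ independently in this law. They remain independent, since they do not depend on the controller.

Put $h(q)=2/\lambda^2-q^2$. Then

$$\mathbb Eh(Q_i)=0,\qquad \mathbb Eh(Q_i^*)=2v/\lambda,\qquad h\le2/\lambda^2 .$$

The generator of $Q_i$ maps $h$ to $\chi(q)=2\delta q-1+((1-q)^+)^2$. Note that $\mathbb E\chi(Q_i)^2\to1$ as $\delta\to0$.

**A covariance identity.** Write $\langle x;y\rangle=P^{-1}\sum_i(x_i-\bar x)y_i$, where $\bar x$ is the average step. Let $b_i(t)$ be the conditional probability that worker $i$ waits if its clock rings at time $t$.

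At a ring, update $Q_i$ first and $x_i$ second. An advance then adds $P^{-1}(h(Q_i^*)-\bar h)$ to $\langle x;h(Q)\rangle$, where $\bar h$ is the updated average of the $h(Q_j)$. Independence gives $\mathbb E|\bar h|=O_\delta(P^{-1/2})$. Hence

$$\frac d{dt}\mathbb E\langle x;h(Q)\rangle\ge\mathbb E\langle x;\chi(Q)\rangle+\frac{2v}\lambda-\frac2{\lambda^2}\,\mathbb E\Bigl[P^{-1}\sum_ib_i\Bigr]-O_\delta(P^{-1/2}).$$

We may assume $\Sigma^2<\infty$. Since $2\langle x;x\rangle=P^{-2}\sum_{i,j}(x_i-x_j)^2$, there are times $T\to\infty$ at which $\mathbb E\langle x;x\rangle$ stays bounded. At those times $\mathbb E\langle x;h(Q)\rangle$ is bounded too. Average over $[0,T]$ and apply the Cauchy–Schwarz inequality:

$$\Bigl(\tfrac12\Sigma^2\;\mathbb E\chi(Q_1)^2\Bigr)^{1/2}\ge\frac{2v}\lambda-\frac{2\delta}{\lambda^2}-O_\delta(P^{-1/2}).$$

The first two terms on the right sum to $(1+o(1))/(2\delta)$, which proves the bound.

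USP is itself a central controller, and $\zeta_\beta\to1$ as $\beta\to\infty$. Theorems 1 and 3 therefore show that the constant cannot be improved. ∎

## 5 Discussion

### 5.1 Discussion of the Bounds

By (12), the waiting fractions for consecutive values of $s$ have ratio tending to one. Every small waiting budget can therefore be met asymptotically by a choice of $s$. Theorems 2 and 3 give the answer to our question:

$$\inf\{\mathbb E\Delta^2:\ \psi\text{ is a }\beta\text{-sample barrier with waiting fraction at most }\delta\}\sim\frac{\zeta_\beta}{2\delta^2}.$$

USP attains this infimum asymptotically. It also attains the bound of Theorem 2 for every cost $f$ of polynomial growth.

The results assume identical exponential clocks, and they take $P\to\infty$ before $\delta\to0$. Theorem 2 does not cover non-monotone rules, or workers that remember earlier samples or consult a timer. Theorem 4 covers all of these. We do not treat persistently slow workers, and we make no claim about the error of a particular learning algorithm.

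### 5.2 USP vs. PSP

Under PSP the rescaled step distribution is a reversed Gumbel law for every $\beta$, and

$$\delta=\frac{W(2\beta s)+o(1)}{2s}.$$

Raising $\beta$ moves PSP along the same asymptotic trade-off curve as lowering $s$. Under USP the same samples improve the curve itself. To keep the throughput unchanged, one replaces "any" by "all" and divides the staleness by about $\beta$.

The improvement does not come from the extreme stragglers. Lemmas 3 and 5(a) show that $U'/U\to\lambda$ at $-\infty$ for every sampled barrier, at every throughput. The far tail of the lag distribution thus decays by a factor $e^{-\lambda}$ per step, and this factor depends on the throughput alone.

### 5.3 USP vs. SSP

We do not compute the constant of SSP, but Theorem 4 shows that it is at least one. No use of global state can improve on the mean-square gap of USP by more than the factor

$$\zeta_\beta=1+\frac{\pi^2}{6\beta^2}+O(\beta^{-3}).$$

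With ten samples, the default in the experiments of [3], the asymptotic excess over the best central controller is about $1.4\%$ for USP and $64\%$ for PSP.

## 6 Conclusion

We determined the best trade-off between waiting and step gap available to a monotone stateless barrier with $\beta$ samples, in large systems that rarely wait. Such a barrier can make its waiting probability grow at most $\beta$ times as steeply as the straggler tail. This forces the steps to be at least as dispersed as a log-gamma law, and the unanimous rule attains that law. A small sample therefore comes close to global knowledge, as [3] suggested, provided a worker waits only when the whole sample is behind.
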